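# An Erlang Linear Program to Compute Static Overbooking Policies over a Large Hub and Spoke Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask what the best static acceptance policy looks like when an airline overbooks a hub with many spokes. Requests are Poisson, show ups are independent, each itinerary uses at most one inbound and one outbound leg, and denied boardings are chosen jointly at minimum cost. We show that the total expected profit, which need not be concave, is approximated by a linear program. It is the usual deterministic linear program, with each capacity replaced by an independent Erlang random variable and each capacity constraint imposed in conditional expectation. Our error bound is explicit and does not involve the capacities. If no connection carries more than a fraction $\delta$ of the demand on a leg, and the ratios of demands to capacities and of penalties to fares are bounded, then the resulting policy earns a fraction $1-O(\sqrt\delta)$ of the best static profit. This policy assigns a distribution of bid prices to each leg. Under a common penalty cost that is large enough relative to the fares, it reduces to a multiplicative bid price rule. In contrast, for every fixed capacity, there are arbitrarily large hubs on which all static additive bid price policies, randomized or not, lose a fixed fraction of the best static profit.

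---

A bid price policy charges a connecting passenger the sum of the prices of the two seats that the passenger occupies. The sum comes from duality in the deterministic linear program, and it is usually justified by letting demands and capacities grow on a fixed network; see Talluri and van Ryzin (1998). Overbooking gives a reason to doubt it. When both flights turn out to be oversold, denying boarding to one connecting passenger relieves both of them for a single penalty.

Kunnumkal and Topaloglu (2010) study a model that captures this effect exactly. They accept each request with a probability determined by bid prices, so that the numbers of passengers who show up are Poisson. In their experiments, an integer program over a hub and spoke network selects the passengers who are denied boarding. They tune the bid prices by stochastic approximation and obtain a guarantee of stationarity. They also report that the running time grows quickly with the number of spokes, because of the integer programs.

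In this paper, we consider what happens to this model as the hub gains spokes while the aircraft need not get larger. The load on a leg then remains random, so the deterministic linear program can be wrong by a fixed amount per leg. The legs also remain coupled, since a constant fraction of the passengers may connect. We ask whether a policy close to the best static policy can be found in this regime, and whether it is a bid price policy. By a static policy, we mean one whose acceptance probabilities do not depend on the reservations on hand.

Our starting point is an elementary identity. If $K$ is Poisson with mean $m$ and $C$ is the sum of $c$ independent unit mean exponentials, then $\mathbb E\{\min(K,c)\}=\mathbb E\{\min(m,C)\}$. On a single leg, therefore, the randomness can be moved from the demand to the capacity. We show that this can be done on all legs of a hub at once, at the cost of an error that is small when the connecting traffic of each leg is spread over many other legs. Once the demands are deterministic, choosing them is a linear program.

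Our contributions are the following. 1) We give a linear program with Erlang capacities that approximates the total expected profit of every static policy. The error per leg is at most three times the largest penalty cost times the Euclidean norm of the connecting flows on that leg. No symmetry is assumed, and the capacities and penalty costs are arbitrary. 2) We deduce a performance guarantee against the best static policy. The resulting policy draws an independent bid price for each leg, truncates their sum at the penalty cost, and compares the fare with the expectation of this quantity. 3) With a common and sufficiently large penalty cost $\gamma$, we show that this is a bid price policy applied to the transformed fares $-\gamma\log(1-f_j/\gamma)$. 4) We show that static bid price policies applied to the original fares can lose a fixed fraction of the profit, whatever increasing function is used to randomize them.

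Section 1 discusses earlier work and Section 2 describes the model. Section 3 introduces the linear program. Section 4 develops properties of the marginal value of a seat, which Section 5 uses to prove the error bound. Section 6 studies the resulting policies and Section 7 concludes.

## 1 Review of Related Literature

Bertsimas and Popescu (2003) use the deterministic linear program for overbooking over a network. Karaesmen and van Ryzin (2004) approximate the penalty cost separately on each leg, and Erdelyi and Topaloglu (2010) decompose the dynamic program by legs. Kunnumkal, Talluri and Topaloglu (2012) randomize the linear program by sampling requests and show ups. Dai, Kleywegt and Xiao (2019) obtain a loss of the order of the square root of the demand volume on a network, and Freund and Zhao (2022) obtain bounded loss on a single leg. These guarantees are against dynamic policies, and they concern large volumes on a fixed network. Ours is against static policies, which is the setting of the basic optimization problem in Kunnumkal and Topaloglu (2010), and it becomes exact in relative terms even when the capacities stay small. We are not aware of an earlier guarantee of this kind for the joint penalty cost.

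The passengers who board form a maximum weight $b$-matching in a random bipartite multigraph, so our work is also related to the theory of sparse random matchings. Karp and Sipser (1981) find the limiting size of a maximum matching in an Erdős–Rényi graph. Bordenave, Lelarge and Salez (2013) treat graphs that converge locally to Galton–Watson trees, and Leconte, Lelarge and Massoulié (2012) add capacities. For inhomogeneous graphs, Brandenberger, Chin, Sheffield and Shyamal (2024) resolve several classes of block models, and Ameen, Sentenac and Yu (2026) give a variational formula for two types of vertices on each side. These results are unweighted. Enriquez, Liu, Ménard and Perchet (2024) treat identically distributed atomless weights and sketch extensions to block models and capacities. Proposition 8 below allows arbitrary rates, weights and capacities together, and it bounds the error for every finite graph. With unit weights and capacities, it leads to the formula of Ameen et al. (2026).

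Several ideas that we use come from elsewhere. Erlang tail probabilities appear in the solution of homogeneous mean field problems with degree constraints by Wästlund (2010). Products of leg availabilities are familiar from loss networks with diverse routing; see Kelly (1991). Lemma 2 contains the substitute and complement properties of Shapley (1962) and Gale and Politof (1981), which we prove by the lattice argument of Topkis (1978). Lemma 3 is related to the incentive prices of Leonard (1983). Our upper bound replaces interactions by independent local terms, in the spirit of the interpolation method of Franz and Leone (2003), and our lower bound is a cavity argument. Both use random perturbations of the capacities, a device that van Ryzin and Vulcano (2008) employ to obtain differentiability.

## 2 Problem Formulation

The set of flight legs $\mathcal L$ has two sides, the inbound legs and the outbound legs. Leg $i$ has an integer capacity $c_i\ge1$. An itinerary $j\in\mathcal J$ is either local, using one leg, or connecting, using one leg from each side. We let $a_{ij}\in\{0,1\}$ indicate whether itinerary $j$ uses leg $i$ and write $a_j=\{a_{ij}:i\in\mathcal L\}$.

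Requests arrive according to independent Poisson processes, with $\lambda_j$ expected requests for itinerary $j$. Each reservation for itinerary $j$ shows up independently with probability $q_j$, and it yields the fare $f_j$ only if it does. Denying boarding to it costs $\gamma_j\ge f_j>0$. We put $d_j=q_j\lambda_j$ and $\bar\gamma=\max_j\gamma_j$.

Under a static policy, the numbers $s_j$ of passengers who show up are independent Poisson random variables with means $\mu_j\in[0,d_j]$. Any such vector $\mu$ is obtained by accepting requests for itinerary $j$ with probability $\mu_j/d_j$, so we identify the policy with $\mu$. The total penalty cost and the total expected profit are

$$p(s)=\min_{z\in\mathbb Z_+^{|\mathcal J|}}\Big\{\sum_j\gamma_jz_j:\ z\le s,\ \ \sum_ja_{ij}[s_j-z_j]\le c_i\ \text{ for all } i\Big\},\qquad P(\mu)=\sum_jf_j\mu_j-\mathbb E\{p(s)\}.$$

We let $P^*=\max_{0\le\mu\le d}P(\mu)$. An additive bid price policy is one of the form

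$$\mu_j=d_j\,\theta\Big(f_j-\sum_ia_{ij}x_i\Big),\tag{1}$$

where $x\in\Re^{|\mathcal L|}$ and $\theta:\Re\to[0,1]$ is nondecreasing. This class includes the usual deterministic rule and the randomized policies of Kunnumkal and Topaloglu (2010).

Those authors point to $\theta$ as a source of nonconcavity, but $P$ itself need not be concave. Take two legs of unit capacity, unit penalty costs, and three itineraries: a local one, the connecting one and the other local one. At $\mu=0$, the Hessian of $P$ has entry $-1$ for itineraries that share a leg and $0$ otherwise. Its quadratic form equals $1$ in the direction $(1,-1,1)$, and it remains positive at nearby interior points.

For legs $i$ and $k$ on opposite sides, we define the connecting flow and its norm by

$$\rho_{ik}(\mu)=\sum_ja_{ij}a_{kj}\mu_j,\qquad \sigma_i(\mu)=\Big(\sum_{k\text{ opposite to }i}\rho_{ik}(\mu)^2\Big)^{1/2}.$$

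We drop the argument $\mu$ when it is fixed. If a hub has $N$ spokes and all connecting flows are $O(1/N)$, then $\sum_i\sigma_i=O(\sqrt N)$.

## 3 Linear Program with Erlang Capacities

Let $\{C_i:i\in\mathcal L\}$ be independent, where $C_i$ is the sum of $c_i$ independent exponential random variables with mean one. The Erlang linear program is

$$\max\quad\sum_jf_j\mu_j-\sum_j\gamma_j\,\mathbb E\{z_j\}\tag{2}$$

$$\text{subject to}\quad\sum_ja_{ij}\big[\mu_j-\mathbb E\{z_j\,|\,C_i\}\big]\le C_i\quad\text{w.p.1 for all }i\in\mathcal L\tag{3}$$

$$0\le z_j\le\mu_j\le d_j\quad\text{for all }j\in\mathcal J.\tag{4}$$

Here $\mu_j$ is a number, and $z_j$ is a measurable function of the capacities $C_i$ of the one or two legs in itinerary $j$. Replacing $C_i$ by its mean $c_i$ gives the deterministic linear program. We let $\hat P(\mu)$ be the optimal value of problem (2)-(4) when $\mu$ is held fixed.

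The dual variable of constraint (3) is a measurable function $x_i:(0,\infty)\to[0,\bar\gamma]$, which we call a price function. For a collection $x$ of price functions, we define

$$D(\mu,x)=\sum_i\mathbb E\{C_i\,x_i(C_i)\}+\sum_j\mu_j\,\mathbb E\Big\{\Big[\gamma_j-\sum_ia_{ij}x_i(C_i)\Big]^+\Big\},\qquad D(\mu)=\min_xD(\mu,x).\tag{5}$$

We use the minimax theorem of Sion (1958) in the following form. A function on a product of two compact convex sets has a saddle point if it is concave and upper semicontinuous in the first argument, and convex and lower semicontinuous in the second. The price functions form a convex and weakly compact subset of $L^2$, on which $D(\mu,\cdot)$ is convex and weakly lower semicontinuous.

**Lemma 1** *We have $\hat P(\mu)=\sum_j[f_j-\gamma_j]\mu_j+D(\mu)$. In particular, $\hat P$ is concave.*

**Proof** Put $y_j=\mu_j-z_j\in[0,\mu_j]$ and apply the minimax theorem, in the weak topologies, to

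$$\sum_j\gamma_j\mathbb E\{y_j\}+\sum_i\mathbb E\Big\{x_i(C_i)\Big[C_i-\sum_ja_{ij}y_j\Big]\Big\}.$$

The maximum over $y$ is $D(\mu,x)$. The minimum over $x$ is $\sum_j\gamma_j\mathbb E\{y_j\}$ less $\bar\gamma$ times the total expected violation of (3). A violation on leg $i$ can be removed by scaling down all $y_j$ with $a_{ij}=1$ by a factor that depends on $C_i$. This lowers $\sum_j\gamma_j\mathbb E\{y_j\}$ by at most $\bar\gamma$ times the expected violation, and it increases no other violation. Thus $D(\mu)$ is the maximum of $\sum_j\gamma_j\mathbb E\{y_j\}$ subject to (3). □

Appendix A reduces problem (2)-(4) to a finite linear program with any desired accuracy. Our goal in the next two sections is to bound $|P(\mu)-\hat P(\mu)|$.

## 4 Marginal Values of the Seats

In this section and the next, we fix $\mu$ and choose the unit of money so that $\bar\gamma=1$. A passenger $u$ has a penalty cost $\gamma_u\in[0,1]$ and the vector $a_u$ of a local or connecting itinerary. For a set $M$ of passengers, we write $\gamma(M)$ and $a(M)$ for the corresponding sums. For a finite set $S$ of passengers and an integer vector $b$, possibly with negative components, we let

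$$w(S,b)=\max_{M\subseteq S}\Big\{\gamma(M)-\sum_i[a_i(M)-b_i]^+\Big\}=\min_{x\in[0,1]^{|\mathcal L|}}\Big\{b\cdot x+\sum_{u\in S}[\gamma_u-a_u\cdot x]^+\Big\}.\tag{6}$$

The second equality follows from linear programming duality and the total unimodularity of bipartite incidence matrices. It shows that $w$ is concave in $b$. When $b=c$, nothing is gained in (6) by exceeding a capacity. Hence, if $S$ is the set of passengers who show up, then $p(s)=\gamma(S)-w(S,c)$, and Lemma 1 gives

$$P(\mu)-\hat P(\mu)=\mathbb E\{w(S,c)\}-D(\mu).\tag{7}$$

For disjoint sets $S'$ and $A$, the definition also gives

$$w(S'\cup A,b)=\max_{M\subseteq A}\big\{\gamma(M)+w(S',b-a(M))\big\}.\tag{8}$$

Letting $e_i$ be the unit vector for leg $i$, the marginal value of a seat is

$$X_i(S,b)=w(S,b)-w(S,b-e_i)\in[0,1].$$

For a leg $k$, we use $S_k$ for the passengers in $S$ who use $k$ and $S_{-k}$ for the others. If all passengers in $M$ use $k$, then $n(M)=a(M)-|M|e_k$ counts the seats that they need on the opposite side. We write $S+u$ and $S-u$ for adding and removing one passenger.

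**Lemma 2** *Let $i$ and $k$ be legs on opposite sides.*

*(a) $X_i(S,b)$ is nonincreasing in the components of $b$ on the side of $i$, including $b_i$, and nondecreasing in the other components.*

*(b) We have $X_i(S_{-k},b)\le X_i(S,b)\le X_i(S_{-k},b-n(S_k))$.*

*(c) If passenger $u$ uses leg $k$, then $X_k(S,b)\le X_k(S+u,b)\le X_k(S,b-e_k)$.*

**Proof** Introduce potentials $\pi$ on $\mathcal L\cup\{0\}$, with $x_l=\pi_l-\pi_0$ for inbound legs and $x_l=\pi_0-\pi_l$ for outbound legs. Let $\Phi(\pi)$ be the objective on the right side of (6), set to $+\infty$ when $x$ is infeasible. It is a sum of convex functions of differences of potentials. Hence it is submodular and unchanged when a constant is added to all potentials. For nodes $l,l',o$, the function

$$(\alpha,\alpha')\mapsto\min_\pi\big\{\Phi(\pi)+\alpha[\pi_l-\pi_o]+\alpha'[\pi_{l'}-\pi_o]\big\}$$

is therefore submodular. To see this, normalize $\pi_o=0$ and replace two minimizers by their componentwise minimum and maximum. Taking $o=0$ gives (a). Taking $o=k$, $l=0$ and $l'=i$ shows that $w(S,b-\alpha e_k-\alpha'[e_i+e_k])$ is submodular in $(\alpha,\alpha')$. Together with (a), this gives

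$$X_k(S,b)\le X_k(S,b-a_u)\le X_k(S,b-e_k)$$

for every passenger $u$ on leg $k$.

The difference between two maxima over the same set lies between the smallest and largest termwise differences. By (8), $X_k(S+u,b)$ thus lies between $X_k(S,b)$ and $X_k(S,b-a_u)$, which gives (c). Similarly, $X_i(S,b)$ lies between the extreme values of $X_i(S_{-k},b-a(M))$ over $M\subseteq S_k$. Since $X_i(S_{-k},\cdot)$ does not depend on the capacity of leg $k$, (b) follows from (a). □

The next lemma bounds the marginal contributions of the seats and the passengers by the total value.

**Lemma 3** *We have $w(S,b)\ge\sum_ib_iX_i(S,b+e_i)+\sum_{u\in S}[w(S,b)-w(S-u,b)]$.*

**Proof** Let $Y_i=X_i(S,b+e_i)$ and let $M$ attain the maximum in (6). Passengers outside $M$ contribute zero to the last sum. For $u\in M$, the function $h(m)=w(S-u,b+ma_u)$ is concave, and $w(S,b+ma_u)=\max\{h(m),\gamma_u+h(m-1)\}$. Since $u\in M$, we have $w(S,b)=\gamma_u+h(-1)$, so that $\gamma_u\ge h(0)-h(-1)\ge h(1)-h(0)$. It follows that $w(S,b+a_u)=\gamma_u+h(0)$ and

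$$w(S,b)-w(S-u,b)=\gamma_u-[w(S,b+a_u)-w(S,b)]\le\gamma_u-a_u\cdot Y,$$

where the inequality is by Lemma 2(a). The last sum in the lemma is thus at most $\gamma(M)-a(M)\cdot Y$.

If $a_i(M)>b_i$, then $Y_i=1$. If $a_i(M)<b_i$, then $Y_i\le X_i(S,b)=0$. Hence $[a_i(M)-b_i]Y_i=[a_i(M)-b_i]^+$ for every leg, which gives $\gamma(M)-a(M)\cdot Y=w(S,b)-b\cdot Y$. □

We now measure how much the passengers on one leg interfere with each other through the rest of the network. Fix a leg $k$, a set $S'$ with no passengers on $k$, and a set $A$ of passengers on $k$. If passenger $u$ connects $k$ with leg $i(u)$, then we let $\xi_u=\gamma_u-X_{i(u)}(S',b)$. If $u$ is local, then we let $\xi_u=\gamma_u$. We also define

$$R(A)=\sum_{u\in A\text{ connecting}}\big[X_{i(u)}(S',b-n(A-u))-X_{i(u)}(S',b)\big].$$

Removing the seats in $n(M)$ one at a time and using Lemma 2(a), we obtain, for all $M\subseteq A$,

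$$\sum_{u\in M}\xi_u-R(A)\le\gamma(M)+w(S',b-n(M))-w(S',b)\le\sum_{u\in M}\xi_u.\tag{9}$$

From now on, $S$ is the Poisson set of passengers who show up. Writing $j$ also for a new passenger on itinerary $j$, we have the standard Poisson identity

$$\mathbb E\Big\{\sum_{u\in S}h(u,S-u)\Big\}=\sum_j\mu_j\,\mathbb E\{h(j,S)\}\tag{10}$$

for every bounded function $h$.

To control $R$, we remove a random number of seats. Fix numbers $\eta_i>0$ and draw one uniform random variable on $[0,1]$ for each side of the hub, independently. Given these, let the $Z_i$ be independent Poisson random variables, where $Z_i$ has mean $\eta_i$ times the uniform random variable of its side. Thus $\mathbb E\{Z_i\}=\eta_i/2$. We take $Z$ independent of all passengers and put

$$\Delta_k=\sum_{i\text{ opposite to }k}\rho_{ik}^2/\eta_i.$$

**Lemma 4** *Let $b=c-Z$, and let $S'$ be a random set with no passengers on leg $k$ that is independent of $(S_k,Z)$. Then*

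$$\mathbb E\{R(S_k)\}=\sum_i\rho_{ik}\,\mathbb E\big\{X_i(S',b-n(S_k))-X_i(S',b)\big\}\le\Delta_k.$$

*This remains true if $Z$ is set to zero on the side of $k$.*

**Proof** The equality follows from (10). For the inequality, condition on $S'$ and on the capacities on the side of $k$. All indices below range over the opposite side, and $\rho$ is the vector with components $\rho_{ik}$.

For a vector $v\ge0$, let $\psi_i(v)$ be the expectation of $X_i(S',\cdot)$ when the capacities $c_l$ are reduced by independent Poisson amounts with means $v_l$. The derivative $H_{il}(v)=\partial\psi_i(v)/\partial v_l$ is the expected change in $X_i$ when one more seat is removed from leg $l$. It is nonnegative by Lemma 2(a). It is symmetric in $i$ and $l$, being an expected second difference of $w$. Since $2\rho_{ik}\rho_{lk}\le\rho_{ik}^2\eta_l/\eta_i+\rho_{lk}^2\eta_i/\eta_l$, the sum that we want to bound is

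$$\begin{aligned}\int_0^1\!\!\int_0^1\sum_{i,l}\rho_{ik}\rho_{lk}H_{il}(\varepsilon\eta+t\rho)\,d\varepsilon\,dt&\le\sum_i\frac{\rho_{ik}^2}{\eta_i}\int_0^1\!\!\int_0^1\sum_l\eta_lH_{il}(\varepsilon\eta+t\rho)\,d\varepsilon\,dt\\&=\sum_i\frac{\rho_{ik}^2}{\eta_i}\int_0^1\big[\psi_i(\eta+t\rho)-\psi_i(t\rho)\big]\,dt.\end{aligned}$$

The result follows because $0\le\psi_i\le1$. □

## 5 Accuracy of the Erlang Linear Program

We begin with a single leg. Let $v_u\le1$ be the points of a finite Poisson process, let $m(t)$ be the expected number of points above $t$, and let $\mathrm{top}_i(v)$ be the largest sum of at most $c_i$ points. The identity in the introduction holds because both of its sides vanish at $m=0$ and have derivative $\mathbb P\{K<c\}=\mathbb P\{C>m\}$. It gives $\mathbb E\{\mathrm{top}_i(v)\}=\int_0^1\mathbb E\{\min(m(t),C_i)\}\,dt$. For a price function $x_i$, we bound the minimum by $C_i$ when $t<x_i(C_i)$ and by $m(t)$ otherwise. This yields

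$$\mathbb E\{\mathrm{top}_i(v)\}\le\mathbb E\{C_ix_i(C_i)\}+\mathbb E\Big\{\sum_u[v_u-x_i(C_i^u)]^+\Big\},\tag{11}$$

where the $C_i^u$ are independent copies of $C_i$. The next lemma applies (11) to one leg at a time.

**Lemma 5** *We have $\mathbb E\{w(S,c)\}\le D(\mu)+\sqrt2\sum_i\sigma_i$.*

**Proof** Fix price functions $x$. Let $b_i=c_i-Z_i$ on inbound legs and $b_k=c_k$ on outbound legs. Passing from $c$ to $b$ lowers $\mathbb E\{w\}$ by at most the sum of $\eta_i/2$ over the inbound legs.

We process the outbound legs in turn. At leg $k$, we delete the passengers $S_k$. For each deleted connecting passenger $u$, we add a local passenger on leg $i(u)$ with penalty cost $[\gamma_u-x_k(C_k^u)]^+$. Let $\tilde S$ be the added set and $S'$ the set left untouched in this step. The set $S'$ is independent of $(S_k,Z)$. By (8) and the two inequalities in (9),

$$w(S'\cup S_k,b)\le w(S',b)+\mathrm{top}_k(\xi),$$

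$$w(S'\cup\tilde S,b)\ge w(S',b)+\sum_{u\in S_k\text{ connecting}}[\xi_u-x_k(C_k^u)]^+-R(S_k).$$

For the second inequality, we select the added passengers with $\xi_u>x_k(C_k^u)$.

Given $S'$ and $b$, the values $\xi_u$ form a Poisson process. By (11) and Lemma 4, processing leg $k$ therefore lowers $\mathbb E\{w\}$ by at most

$$\mathbb E\{C_kx_k(C_k)\}+\sum_{j:\,a_j=e_k}\mu_j\,\mathbb E\{[\gamma_j-x_k(C_k)]^+\}+\Delta_k.$$

At the end, only local passengers on inbound legs remain, and their penalty costs form a Poisson process on each leg. We restore the capacities to $c$, which cannot lower $w$, and apply (11) to each inbound leg. This produces the remaining terms of (5), so that

$$\mathbb E\{w(S,c)\}\le D(\mu,x)+\sum_{i\text{ inbound}}\Big[\frac{\eta_i}2+\frac{\sigma_i^2}{\eta_i}\Big].$$

Taking the infimum over $x$ and $\eta$ completes the proof. □

For the reverse inequality, we construct price functions from the marginal values. Let $b=c-Z$ on both sides. For each leg $k$, let $\tilde x_k$ be the nonincreasing price function for which $\tilde x_k(C_k)$ has the conditional distribution of $X_k(S,b)$ given $(S_{-k},b)$. This function is random through $(S_{-k},b)$, and we take the Erlang random variables independent of $(S,b)$. The next lemma is the step that keeps the capacities out of the error bound.

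**Lemma 6** *We have $\mathbb E\{C_k\tilde x_k(C_k)\}\le\mathbb E\{b_kX_k(S,b+e_k)\}+\eta_k/2+2\Delta_k$.*

**Proof** Condition on $S'=S_{-k}$ and $b$. We show that

$$\mathbb E\{C_k\tilde x_k(C_k)\}\le b_k\,\mathbb E\{X_k(S,b+e_k)\}+Z_k+2\,\mathbb E\{R(S_k)\},\tag{12}$$

after which Lemma 4 gives the result. If $b_k\le0$, then the left side is at most $c_k$ and the first term on the right equals $b_k=c_k-Z_k$. We therefore assume that $b_k\ge1$ and proceed in three steps.

In the first step, we count the seats on leg $k$ that are worth more than $t\in(0,1)$. For a set $A$ of passengers on $k$, let $r_t(A)$ be the number of integers $m\ge1$ such that $X_k(S'\cup A,\cdot)$ exceeds $t$ when $b_k$ is replaced by $m$. By Lemma 2(a),

$$X_k(S,b)>t\iff r_t(S_k)\ge b_k,\qquad X_k(S,b+e_k)>t\iff r_t(S_k)>b_k.\tag{13}$$

We have $r_t(\emptyset)=0$, and Lemma 2(c) gives $r_t(A+u)-r_t(A)\in\{0,1\}$.

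If seats on leg $k$ are bought at price $t$, then $r_t(A)$ is the smallest optimal number to buy. By (8), it is thus the smallest cardinality of a set $M\subseteq A$ that maximizes $\gamma(M)-t|M|+w(S',b-n(M))$. By Lemma 2(a), dropping a passenger with $\xi_u\le t$ from $M$ does not lower this objective. Hence such passengers have no effect on $r_t$.

In the second step, we compare $r_t(S_k)$ with the number $K_t$ of passengers in $S_k$ who have $\xi_u>t$. Summing the marginal values of all seats gives

$$h(A):=\int_0^1r_t(A)\,dt=\max_{M\subseteq A}\big\{\gamma(M)+w(S',b-n(M))-w(S',b)\big\}.$$

By (9), we obtain

$$\int_0^1\mathbb E\{K_t-r_t(S_k)\}\,dt=\mathbb E\Big\{\sum_{u\in S_k}[\xi_u]^+-h(S_k)\Big\}\le\mathbb E\{R(S_k)\}.\tag{14}$$

Let $\mathcal J_t$ be the set of itineraries on leg $k$ with $\xi_j>t$, and put $\nu_t=\sum_{j\in\mathcal J_t}\mu_j\,\mathbb P\{r_t(S_k+j)=r_t(S_k)\}$. If $j$ is local, then $h(A+j)-h(A)=\gamma_j$. If $j$ connects with leg $i$, then $h(A+j)-h(A)\ge[\gamma_j-X_i(S',b-n(A))]^+$. Using (10) for the last inequality, we get

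$$\int_0^1\nu_t\,dt=\sum_ja_{kj}\mu_j\,\mathbb E\big\{[\xi_j]^+-h(S_k+j)+h(S_k)\big\}\le\mathbb E\{R(S_k)\}.\tag{15}$$

In the third step, we fix $t$ and write $r=r_t(S_k)$ and $m=\sum_{j\in\mathcal J_t}\mu_j$. We claim that

$$\mathbb E\{C_k\mathbf 1(\tilde x_k(C_k)>t)\}\le b_k\,\mathbb P\{r>b_k\}+Z_k+\nu_t+\mathbb E\{K_t-r\}.\tag{16}$$

If $m=0$, then the left side is zero. Otherwise, generate the passengers with $\xi_u>t$ as the arrivals in $[0,m]$ of a marked Poisson process with unit rate on $[0,\infty)$. Let $C'$ and $C$ be the times of arrivals number $b_k$ and $c_k$. Let $T$ be the first time at which $r_t$, evaluated on the passengers who have arrived, reaches $b_k$, with $T=m$ if this does not happen by time $m$. Then

$$T\ge C'\,\mathbf 1(r\ge b_k)+m\,\mathbf 1(r<b_k).$$

Since $T$ is a bounded stopping time, $\mathbb E\{T\}$ is the expected number of arrivals by time $T$. The excess of the number of arrivals over $r_t$ never decreases, and $r_t$ equals $\min(r,b_k)$ at time $T$. Therefore

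$$\mathbb E\{T\}\le b_k\,\mathbb P\{r>b_k\}+\mathbb E\{r\,\mathbf 1(r\le b_k)\}+\mathbb E\{K_t-r\}.$$

Using $r\le K_t$ and (10), the middle term satisfies

$$\mathbb E\{r\,\mathbf 1(r\le b_k)\}\le\sum_{j\in\mathcal J_t}\mu_j\,\mathbb P\{r_t(S_k+j)\le b_k\}\le m\,\mathbb P\{r<b_k\}+\nu_t.$$

We have $C\ge C'$ and $\mathbb E\{C-C'\}=Z_k$. The last three displays thus bound $\mathbb E\{C\,\mathbf 1(r\ge b_k)\}$ by the right side of (16).

The random variable $C$ has the distribution of $C_k$. The event $\{\tilde x_k(C)>t\}$ is a lower tail of $C$, and by (13) it has the same probability as $\{r\ge b_k\}$. Among events of a given probability, a lower tail minimizes the expectation of $C$ over the event. This proves (16). Integrating over $t$ and using (13)-(15) gives (12). □

**Lemma 7** *We have $D(\mu)\le\mathbb E\{w(S,c)\}+\sqrt6\sum_i\sigma_i$.*

**Proof** Write $X$ for the vector with components $X_i(S,b)$. By (8) and Lemma 2(a),

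$$w(S+j,b)-w(S,b)=[\gamma_j-w(S,b)+w(S,b-a_j)]^+\ge[\gamma_j-a_j\cdot X]^+.$$

Lemma 3, identity (10) and the fact that $b\le c$ then give

$$\mathbb E\{w(S,c)\}\ge\sum_k\mathbb E\{b_kX_k(S,b+e_k)\}+\sum_j\mu_j\,\mathbb E\{[\gamma_j-a_j\cdot X]^+\}.\tag{17}$$

We compare the second sum with the second sum in $\mathbb E\{D(\mu,\tilde x)\}$. The terms for local itineraries are equal by the definition of $\tilde x$.

Suppose that itinerary $j$ connects legs $i$ and $k$. Let $S^1$ and $S^2$ be independent copies of $S$. Given $(S,b)$, the pair $(\tilde x_i(C_i),\tilde x_k(C_k))$ has the distribution of

$$\big(X_i(S_{-i}\cup S^1_i,b),\ X_k(S_{-k}\cup S^2_k,b)\big).$$

Delete the passengers on leg $k$ from the first set and those on leg $i$ from the second. By Lemma 2(b), neither component increases. The two sets now share the passengers who use neither leg. In addition, the first has independent passengers who use $i$ but not $k$, and the second has independent passengers who use $k$ but not $i$. The resulting pair therefore has the same unconditional distribution as $(X_i(S_{-k},b),X_k(S_{-i},b))$. It follows that

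$$\mathbb E\{[\gamma_j-\tilde x_i(C_i)-\tilde x_k(C_k)]^+\}\le\mathbb E\{[\gamma_j-X_i-X_k]^+\}+\mathbb E\{X_i-X_i(S_{-k},b)\}+\mathbb E\{X_k-X_k(S_{-i},b)\}.$$

Multiply by $\mu_j$ and add over the connecting itineraries. By Lemma 2(b) and Lemma 4, the last two terms contribute at most $\sum_k\Delta_k$ in total. Combining this with Lemma 6 and (17), and noting that $\sum_k\Delta_k=\sum_i\sigma_i^2/\eta_i$, we obtain

$$D(\mu)\le\mathbb E\{D(\mu,\tilde x)\}\le\mathbb E\{w(S,c)\}+\sum_i\Big[\frac{\eta_i}2+\frac{3\sigma_i^2}{\eta_i}\Big].$$

We finish by taking the infimum over $\eta$. □

Lemmas 5 and 7, together with (7), prove our main bound, which we state in the original unit of money.

**Proposition 8** *For every network of the form described in Section 2 and every static policy $\mu$,*

$$|P(\mu)-\hat P(\mu)|\le3\,\bar\gamma\sum_{i\in\mathcal L}\sigma_i(\mu).$$

Appendix B gives a family of hubs with vanishing connecting flows on which this bound is attained up to a logarithmic factor.

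## 6 Form of the Acceptance Policy

For price functions $x$, we define the threshold of itinerary $j$ as

$$\beta_j(x)=\mathbb E\Big\{\min\Big(\gamma_j,\ \sum_ia_{ij}x_i(C_i)\Big)\Big\}.$$

We let $\Lambda_i=\sum_ja_{ij}d_j$ be the expected demand for leg $i$.

**Proposition 9** *Let $\mu^*$ be optimal in problem (2)-(4), and let $x^*$ minimize the convex function*

$$\sum_i\mathbb E\{C_ix_i(C_i)\}+\sum_jd_j\,[f_j-\beta_j(x)]^+.\tag{18}$$

*(a) The policy $\mu^*$ accepts all requests with $f_j>\beta_j(x^*)$ and rejects all requests with $f_j<\beta_j(x^*)$.*

*(b) We have $P(\mu^*)\ge P^*-6\,\bar\gamma\sum_i\sigma_i(d)$.*

*(c) If $\Lambda_i\le\kappa c_i$, $\bar\gamma\le\kappa f_j$ and $\rho_{ik}(d)\le\delta\Lambda_i$ for all legs $i$, opposite legs $k$ and itineraries $j$, then $P(\mu^*)\ge[1-96\,\kappa^3\sqrt\delta]\,P^*$.*

**Proof** By Lemma 1, $\hat P(\mu)$ is the minimum over $x$ of $\sum_i\mathbb E\{C_ix_i(C_i)\}+\sum_j\mu_j[f_j-\beta_j(x)]$. The maximum of this expression over $\mu$ is (18). By the minimax theorem, $(\mu^*,x^*)$ is a saddle point, which gives (a). Part (b) follows by applying Proposition 8 to $\mu^*$ and to a maximizer of $P$, since $\sigma_i(\mu)\le\sigma_i(d)$.

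For (c), we have $\sigma_i(d)^2\le\delta\Lambda_i^2$, so the loss in (b) is at most $12\,\bar\gamma\sqrt\delta\sum_jd_j$. Now accept every request with probability $t=1/(4\kappa^2)$, noting that $\kappa\ge1$. Since $[K-c_i]^+\le K(K-1)/c_i$ for integers $K\ge0$, the expected penalty cost is at most $\bar\gamma\sum_it^2\Lambda_i^2/c_i\le2\bar\gamma\kappa t^2\sum_jd_j$. The expected revenue is at least $t\bar\gamma\sum_jd_j/\kappa$. Hence $P^*\ge\bar\gamma\sum_jd_j/(8\kappa^3)$, and (c) follows. □

In the rest of this section, all itineraries have the same penalty cost $\gamma$, as in the experiments of Kunnumkal and Topaloglu (2010). The threshold of a local itinerary on leg $i$ is then $\bar x_i=\mathbb E\{x_i^*(C_i)\}$. For $y,y'\in[0,\gamma]$, we have $y+y'-yy'/\gamma\le\min(\gamma,y+y')\le y+y'$. By independence, the threshold of an itinerary that connects legs $i$ and $k$ satisfies

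$$\bar x_i+\bar x_k-\frac{\bar x_i\bar x_k}{\gamma}\le\beta_j(x^*)\le\bar x_i+\bar x_k.\tag{19}$$

Connecting passengers thus receive a discount of at most $\bar x_i\bar x_k/\gamma$ on the sum of the local thresholds. We next give a condition under which they receive all of it.

Let $G_i(m)=\mathbb P\{C_i>m\}$. Let $m_i^*$ maximize $mG_i(m)$, and put $\alpha_i^*=G_i(m_i^*)$ and $\mathcal B=\prod_i[\alpha_i^*,1]$. For $\alpha\in[0,1]^{|\mathcal L|}$, we write $\alpha^{a_j}$ for the product of $\alpha_i$ over the legs of itinerary $j$ and define

$$\phi(\mu,\alpha)=\sum_i\int_{\alpha_i}^1G_i^{-1}(v)\,dv+\sum_j\mu_j\,\alpha^{a_j}.$$

When $\gamma=1$, this is $D(\mu,x)$ for the step functions $x_i(C_i)=\mathbf 1(C_i\le G_i^{-1}(\alpha_i))$, whose thresholds are $1-\alpha^{a_j}$.

**Lemma 10** *If $\gamma=1$, then $D(\mu)=\min_{\alpha\in[0,1]^{|\mathcal L|}}\phi(\mu,\alpha)$. On $\mathcal B$, the function $\phi(\mu,\cdot)$ is convex in the variables $y_i=-\log\alpha_i$. If $\sum_ja_{ij}\mu_j\le m_i^*$ for all $i$, then the minimum is attained in $\mathcal B$.*

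**Proof** Given price functions $x$ and $t\in(0,1)$, let $x^t_i=\mathbf 1(x_i>t)$ on inbound legs and $x_k^t=\mathbf 1(x_k>1-t)$ on outbound legs. Since $[1-x_i-x_k]^+=\int_0^1\mathbf 1(x_i\le t,\ x_k\le1-t)\,dt$, we have $D(\mu,x)=\int_0^1D(\mu,x^t)\,dt$. We may therefore restrict attention to price functions with values in $\{0,1\}$. Once the probabilities of these values are fixed, the step functions minimize the first sum in (5) and leave the second unchanged. This proves the first claim.

The derivative of the $i$th integral with respect to $y_i$ is $mG_i(m)$ at $m=G_i^{-1}(\alpha_i)$. Erlang tails are log-concave, so $mG_i(m)$ is nondecreasing on $[0,m_i^*]$. The terms $\alpha^{a_j}=\exp(-a_j\cdot y)$ are also convex, which proves the second claim. Finally, if $0<\alpha_i<\alpha_i^*$, then $\partial\phi/\partial\alpha_i<\sum_ja_{ij}\mu_j-m_i^*$, which proves the third. □

**Proposition 11** *Assume that all penalty costs equal $\gamma$ and that $f_j<[1-\alpha_i^*]\gamma$ whenever $a_{ij}=1$. Then there is a vector $y\ge0$ such that every optimal $\mu^*$ in problem (2)-(4) accepts all requests for itinerary $j$ if*

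$$-\log(1-f_j/\gamma)>\sum_ia_{ij}y_i,$$

*and rejects all of them if the reverse strict inequality holds.*

**Proof** Take $\gamma=1$. By the convexity in Lemma 10, the function $\sum_j[f_j-1]\mu_j+\phi(\mu,\alpha)$ has a saddle point $(\mu,\alpha)$ over $0\le\mu\le d$ and $\alpha\in\mathcal B$. If $\mu_j>0$ and $a_{ij}=1$, then $\alpha^{a_j}\ge1-f_j>\alpha_i^*$. Consequently, a leg with $\alpha_i=\alpha_i^*$ carries no load. On any other leg, we have $\partial\phi/\partial\alpha_i\le0$, so that

$$\alpha_i^*\sum_ja_{ij}\mu_j\le\sum_ja_{ij}\mu_j\alpha^{a_j}\le\alpha_iG_i^{-1}(\alpha_i)\le\alpha_i^*m_i^*.$$

Lemma 10 now gives $D(\mu)=\phi(\mu,\alpha)$. The step functions associated with $\alpha$ thus give the value $\hat P(\mu)$ in (18), so they minimize (18). Their thresholds are $1-\alpha^{a_j}$, and the result follows from Proposition 9(a) with $y_i=-\log\alpha_i$. □

The constant $1-\alpha_i^*$ is $1-1/e$ for one seat, about $0.48$ for two seats and about $0.11$ for 25 seats. The rule in Proposition 11 needs one number per leg, together with acceptance probabilities at ties. The next proposition shows that transforming the fares can be necessary.

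**Proposition 12** *For every integer $c\ge1$, there are $\epsilon>0$ and a sequence of networks with $2N$ legs on each side, all capacities equal to $c$, a common penalty cost and connecting demands $O(1/N)$, with the following property. For all large $N$, every policy of the form (1) satisfies $P(\mu)\le[1-\epsilon]P^*$, whatever the choice of $x$ and $\theta$. On the same networks, $P(\mu^*)\ge[1-O(N^{-1/2})]P^*$.*

**Proof** Let $\gamma=1$, and drop the leg index from $G$, $m^*$ and $\alpha^*$. Choose $0<m_1<m_2<1$ so small that $\alpha_t=G(m_t)$ satisfies $\alpha_t\ge1/2$ and $m_t/\alpha_t\le m^*$ for $t=1,2$. In particular, $\alpha_t\ge\alpha^*$. Put $\omega=[\alpha_1-\alpha_2]^2/5$.

On each side, $N$ legs have type 1 and $N$ have type 2. There is one itinerary for each pair of opposite legs. If both legs have type $t$, then $f_j=1-\alpha_t^2+\omega$ and $d_j=m_t/(N\alpha_t)$. If the types differ, then $f_j=1-\alpha_1\alpha_2-\omega$ and $d_j=1/N$. All fares lie in $(0,1)$. The claim about $\mu^*$ follows from Proposition 9(c).

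Let $\mu^\circ$ accept exactly the itineraries whose legs have the same type, and let the vector $\alpha$ assign $\alpha_t$ to each leg of type $t$. At $(\mu^\circ,\alpha)$, the derivative of $\phi$ for such a leg is $-m_t+m_t=0$, and the load on it is $m_t/\alpha_t\le m^*$. Lemma 10 gives $D(\mu^\circ)=\phi(\mu^\circ,\alpha)$. Hence every static policy satisfies

$$\hat P(\mu)\le\sum_j[f_j-1]\mu_j+\phi(\mu,\alpha)=\hat P(\mu^\circ)-\omega\sum_j|\mu_j-\mu_j^\circ|.\tag{20}$$

On each side, group the legs into $N$ pairs with one leg of each type. This divides the itineraries into $N^2$ groups of four. In each group, consider the margins $f_j-a_j\cdot x$. The sum of the two margins with equal types, less the sum of the two with different types, is $-[\alpha_1-\alpha_2]^2+4\omega<0$, because the bid prices cancel.

Each group therefore contains an itinerary accepted by $\mu^\circ$ whose margin is below that of an itinerary rejected by $\mu^\circ$. Under (1), the first is accepted with no larger probability than the second. The group thus contributes at least $\min_jd_j\ge m_1/N$ to the last sum in (20). By Proposition 8,

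$$P(\mu)\le P(\mu^\circ)-\omega m_1N+O(\sqrt N),$$

uniformly in $x$ and $\theta$. The result follows since $P(\mu^\circ)\le P^*\le\sum_jd_j=O(N)$. □

If the itineraries that return to their spoke of origin are excluded, then the profit of every policy in this example changes by $O(1)$, and the conclusion is the same.

## 7 Conclusions

We showed that static overbooking over a hub with dispersed connections is, up to an explicit error, a linear program with Erlang capacities. Solving it requires neither simulation nor integer programming, and it gives a guarantee against the best static policy. Its dual replaces each bid price by a distribution. Truncating the sum of these prices at the penalty cost produces a discount for connecting passengers that additive bid prices cannot always reproduce.

The results have a limited scope. They concern static policies, so Proposition 12 does not cover bid prices that are recomputed or depend on the reservations on hand. With $N$ spokes, evenly spread connections, and capacities and demands of order $c$ per leg, our error bound has order $c\sqrt N$, while the error of the deterministic linear program can have order $N\sqrt c$. The bound therefore certifies an improvement when $N$ is large relative to $c$. It is not informative for the eight spoke test problems of Kunnumkal and Topaloglu (2010), and we have not carried out computational experiments.

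Two extensions are natural. One is to allow recomputation, where the reservations on hand make the show ups partly binomial. The other is to allow itineraries with three or more legs, for which the sign properties in Lemma 2 are no longer available.

## A Appendix: Reduction to a Finite Linear Program

Fix $\varepsilon\in(0,1)$ and let $U_i=2c_i+2\log(1/\varepsilon)$. Divide $(0,U_i]$ into intervals of length at most $\varepsilon$, and add the interval $(U_i,\infty)$. Let $\bar C_i$ be the conditional mean of $C_i$ given the interval that contains it. Since $\mathbb E\{[C_i-U_i]^+\}\le\mathbb E\{e^{(C_i-U_i)/2}\}=2^{c_i}e^{-U_i/2}\le\varepsilon$, we have $\mathbb E\{|C_i-\bar C_i|\}\le3\varepsilon$.

Replacing $C_i$ by $\bar C_i$ in problem (2)-(4) gives a finite linear program. Leg $i$ has $O([c_i+\log(1/\varepsilon)]/\varepsilon)$ capacity constraints, and a connecting itinerary has one variable $z_j$ for each pair of intervals.

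The proof of Lemma 1 applies to this program, with the minimum in (5) restricted to price functions that are constant on the intervals. Given any price functions, replace each by its conditional mean on the intervals. By Jensen's inequality, the second sum in (5) does not increase. The first sum changes by $\sum_i\mathbb E\{[\bar C_i-C_i]x_i(C_i)\}\le3\varepsilon\bar\gamma|\mathcal L|$. The value of the finite program for fixed $\mu$ thus lies between $\hat P(\mu)$ and $\hat P(\mu)+3\varepsilon\bar\gamma|\mathcal L|$. Its optimal solution satisfies Proposition 9(b) with an additional loss of at most $3\varepsilon\bar\gamma|\mathcal L|$.

## B Appendix: Tightness of Proposition 8

Take $N$ legs on each side, with unit capacities and unit penalty costs. Each leg has a local itinerary with $\mu_j=1$, and each pair of opposite legs has an itinerary with $\mu_j=20\log N/N$. Then $\sum_i\sigma_i=40\sqrt N\log N$. We show that $\hat P(\mu)-P(\mu)=\Omega(\sqrt N)$.

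Let $K$ and $K'$ be the numbers of inbound and outbound legs with no local passenger. They are independent binomial random variables with parameters $N$ and $1/e$. Every passenger who boards either uses an outbound leg or is local on an inbound leg, so $w(S,c)\le2N-K$. The same holds for $K'$. By the central limit theorem,

$$\mathbb E\{w(S,c)\}\le2N-\mathbb E\{\max(K,K')\}=[2-1/e]N-\Theta(\sqrt N).$$

For unit capacities, $G_i^{-1}(v)=-\log v$. Let $v$ and $v'$ be the averages of $\alpha_i$ over the two sides, with $v\ge v'$. Jensen's inequality gives

$$\phi(\mu,\alpha)\ge N\big[2+v\log v+v'\log v'+20\,vv'\log N\big].$$

If $v\le1/20$, then $v\log v+v'\log v'\ge-(\log20)/10>-1/e$. Otherwise, $v\log v\ge-1/e$, and the last two terms in the bracket sum to at least $v'\log(Nv')\ge-1/(eN)$. Lemma 10 therefore gives $D(\mu)\ge[2-1/e]N-1$, and the claim follows from (7).
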